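# An elementary proof of the perturbation bounds for bilinear tensor least squares problems

Claude

*Autonomous unpublished manuscript*

**Summary**

Eldén and Ahmadi-Asl proved three first-order perturbation theorems for the linearly constrained bilinear least squares problem, at a stationary point with full rank Jacobian and positive definite Hessian. We derive all three, with the same constants, from one scalar inequality. It is obtained by subtracting two first-order conditions, and it has no remainder term. The proof uses neither the implicit function theorem nor a formula or estimate for an inverse matrix, and it includes the existence of a nearby solution for small perturbations. The separate bounds for the two unknown vectors, originally proved for zero residual, are obtained under the small-residual condition of the second theorem.

**KEYWORDS**
bilinear tensor least squares problem, conditioning, perturbation theory, separable

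## 1 | INTRODUCTION

Given a tensor $\mathcal A\in\mathbb R^{l\times m\times n}$ and a vector $b\in\mathbb R^l$, we consider the linearly constrained bilinear least squares (LBLS) problem

$$\min_{x,y}\|\mathcal A\cdot(x,y)_{2,3}-b\|,\qquad e_1^Tx=1. \tag{1}$$

The constraint fixes the relative scaling of $x$ and $y$, and constraining another component only amounts to a renumbering. The problem occurs in Hammerstein identification [2], and a sparse variant is studied in [3].

The sensitivity of (1) to changes in $\mathcal A$ and $b$ was analyzed by Eldén and Ahmadi-Asl [1, Section 4]. Their main result, Theorem 1, bounds the changes in the solution and the residual when the Hessian is positive definite. Their Theorem 2 gives bounds in terms of the Jacobian when the residual is small, and their Theorem 3 treats $x$ and $y$ separately when the residual is zero. We are not aware of another proof of these particular estimates.

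The usual approach to such results is to linearize the normal equations, solve the linear system, and estimate the solution operator. It is used for linear problems in [4], and for the nonlinear background we refer to [5] and [6, Section 9.1.2]. General expressions for condition numbers, based on differentiating a local solution map, are given by Breiding and Vannieuwenhoven [7] and, for a subset of the unknowns, by Dewaele [8]. In [1], this approach leads to two block inversions, a Neumann series estimate, and a partitioned pseudoinverse.

Our contribution is a proof in which no linear system is solved. We multiply the two first-order conditions by the difference of the solutions and subtract. Bilinearity makes the outcome an exact scalar inequality, and each of the three theorems then takes a few lines.

The devices themselves are classical. Testing optimality conditions with the difference of two solutions is standard for variational inequalities [9]. The closest antecedent known to us is Federer's Lipschitz estimate for the nearest point map onto a set of positive reach [10, Theorem 4.8]; see also [11] for nonlinear least squares problems. Isolating one block of unknowns by a projection is familiar from regression [12]. The exactness of the midpoint formula for quadratic maps, and existence proofs by minimization over a ball, are folklore. What we add is their combination for (1), with the tensor perturbed as well as the right-hand side. No result from the cited works is used in the proofs.

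Section 2 collects the formulas for the derivatives, and Section 3 contains the theorems and their proofs. In Section 4, the argument is compared with the earlier ones.

### 1.1 | Notation

Vector norms are Euclidean, matrix norms are spectral, and tensor norms are Frobenius norms. We write $z=(x,y)$ for the stacked vector and call it *feasible* if $e_1^Tx=1$. A *direction* is a vector $v=(s,t)\in\mathbb R^m\times\mathbb R^n$ with $e_1^Ts=0$. A bar denotes deletion of the first component, and $v$ is identified with $(\bar s,t)\in\mathbb R^{m+n-1}$, which has the same norm.

Constants, including those in $O(\cdot)$, depend only on $\mathcal A$, $b$, and the unperturbed point $z$. For perturbations of size $\epsilon$, the notation $\alpha\lessapprox\beta$ means $\alpha\le\beta+O(\epsilon^2)$.

## 2 | TENSOR CONCEPTS AND DERIVATIVES

We abbreviate $\mathcal A\cdot(x,y)_{2,3}$ to $\mathcal A(x,y)$. This is the vector with components $\sum_{j,k}a_{ijk}x_jy_k$. The Cauchy–Schwarz inequality, applied to each component, gives

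$$\|\mathcal A(s,t)\|\le\|\mathcal A\|\,\|s\|\,\|t\|\le\tfrac12\|\mathcal A\|\,\|(s,t)\|^2. \tag{2}$$

Let $r=\mathcal A(x,y)-b$ be the residual at a feasible point $z$, and let $f=\frac12\|r\|^2$. For a direction $v=(s,t)$, the residual at $z+\tau v$ is $r+\tau Jv+\tau^2\mathcal A(s,t)$, where

$$Jv=\mathcal A(s,y)+\mathcal A(x,t)=J_x\bar s+J_yt. \tag{3}$$

Thus, $J=(J_x\ \ J_y)$ is the Jacobian of the constrained problem, denoted $\bar J$ in [1]. The derivative of $f$ along $v$ is $r^TJv$, so $z$ is stationary when $r^TJv=0$ for all directions. The Hessian $H$ is given by

$$v^THv=\|Jv\|^2+2r^T\mathcal A(s,t). \tag{4}$$

We denote the smallest eigenvalue of $H$ by $\lambda_{\min}$, and the extreme singular values of $J$ by $\sigma_{\min}$ and $\sigma_{\max}$.

## 3 | PERTURBATION THEORY

Throughout this section, $z$ is a stationary point of (1). The perturbed data are

$$\tilde{\mathcal A}=\mathcal A+\delta\mathcal A,\qquad \tilde b=b+\delta b,\qquad \|\delta\mathcal A\|\le\epsilon,\quad\|\delta b\|\le\epsilon .$$

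The perturbation enters the bounds through two numbers, both of which are $O(\epsilon)$:

$$\rho=\|\delta b\|+\|\delta\mathcal A(x,y)\|,\qquad \gamma=\|r\|\,\|\delta\mathcal A\|\,\|z\|. \tag{5}$$

Let $\tilde z=(\tilde x,\tilde y)=z+d$ be feasible, with $d=(\delta x,\delta y)$. Let $\tilde r=r+\delta r$ and $\tilde J$ be the residual and Jacobian of the perturbed problem at $\tilde z$, and put

$$p=\tilde{\mathcal A}(\tilde x,\tilde y)-\tilde{\mathcal A}(x,y),\qquad w=\tilde{\mathcal A}(\delta x,\delta y).$$

The first lemma holds for perturbations of any size.

**Lemma 1.** *If $\tilde r^T\tilde Jd\le0$, and in particular if $\tilde z$ is stationary for the perturbed problem, then*

$$\|p\|^2+(r+\tilde r)^Tw\le\rho\|p\|+\gamma\|d\|,\qquad \|\delta r\|\le\|p\|+\rho. \tag{6}$$

*Proof.* Put $c=\delta b-\delta\mathcal A(x,y)$ and $h=\delta\mathcal A(\delta x,y)+\delta\mathcal A(x,\delta y)$. By bilinearity, $p=\tilde{\mathcal A}(\delta x,y)+\tilde{\mathcal A}(x,\delta y)+w$, and

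$$\delta r=p-c,\qquad Jd=p-w-h,\qquad \tilde Jd=p+w. \tag{7}$$

Since $r^TJd=0$, we get

$$0\ge\tilde r^T\tilde Jd-r^TJd=(p-c)^Tp+(r+\tilde r)^Tw+r^Th .$$

Now use $\|c\|\le\rho$ and, by (2),

$$|r^Th|\le\|r\|\,\|\delta\mathcal A\|\,\big(\|\delta x\|\,\|y\|+\|x\|\,\|\delta y\|\big)\le\gamma\|d\|.\qquad\square$$

To leading order, the left-hand side of the first inequality in (6) is the quadratic form (4). The next lemma makes this precise.

**Lemma 2.** *Let $H$ be positive definite. There are a closed ball $B$ of feasible points, centered at $z$, and an $\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$, the perturbed problem has a local minimizer in the interior of $B$. Each of its stationary points $z+d\in B$ satisfies*

$$d^THd\le\rho\|Jd\|+\big(\gamma+O(\epsilon^2)\big)\|d\|,\qquad \|\delta r\|\lessapprox\|Jd\|+\rho. \tag{8}$$

*Proof.* Suppose that $\tilde r^T\tilde Jd\le0$ and $\epsilon,\|d\|\le1$, and put $\omega=\epsilon+\|d\|$. From (2) and (7),

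$$p=Jd+O(\omega\|d\|),\qquad \tilde r=r+O(\omega),\qquad w=\mathcal A(\delta x,\delta y)+O(\epsilon\|d\|^2).$$

The first inequality in (6) therefore has left-hand side $d^THd+O(\omega\|d\|^2)$, and $\rho\|p\|=\rho\|Jd\|+O(\epsilon\omega\|d\|)$. Hence, for some constant $C$,

$$d^THd\le\rho\|Jd\|+(\gamma+C\omega^2)\|d\|. \tag{9}$$

It follows that $\lambda_{\min}\|d\|\le O(\epsilon)+C\omega^2$. Choose the radius $\theta\in(0,1]$ of $B$ so that $4C\theta\le\lambda_{\min}$. For $\epsilon,\|d\|\le\theta$, we have $C\omega^2\le\frac12\lambda_{\min}(\epsilon+\|d\|)$, and so $\|d\|\le K\epsilon$ for a constant $K\ge1$. Then $\omega=O(\epsilon)$, and (8) follows from (9) and the second inequality in (6).

Finally, let $\epsilon_0=\theta/(2K)$, and let $z+d$ minimize the perturbed objective over the compact set $B$. Then $\tilde r^T\tilde Jd\le0$, since otherwise a small step toward $z$ would decrease the objective. Thus, $\|d\|\le K\epsilon\le\theta/2$, and the minimizer is an interior point. $\square$

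From now on, a *perturbed solution* is any stationary point of the perturbed problem in $B$, for $\epsilon\le\epsilon_0$. This is also the setting of [1], where $d=O(\epsilon)$ is presupposed and second-order terms are dropped. Our theorems are numbered as in that paper.

**Theorem 1.** *Let $z$ be a stationary point of (1) with positive definite Hessian. Then every perturbed solution satisfies*

$$\|\delta r\|\lessapprox\Big(1+\frac{\sigma_{\max}^2}{\lambda_{\min}}\Big)\rho+\frac{\sigma_{\max}}{\lambda_{\min}}\,\gamma,\qquad \left\|\begin{pmatrix}\delta\bar x\\ \delta y\end{pmatrix}\right\|\lessapprox\frac{\sigma_{\max}\,\rho+\gamma}{\lambda_{\min}}. \tag{10}$$

*Proof.* By (8), $\lambda_{\min}\|d\|^2\le(\sigma_{\max}\rho+\gamma+O(\epsilon^2))\|d\|$, which gives the second estimate. Inserting it in $\|\delta r\|\lessapprox\sigma_{\max}\|d\|+\rho$ gives the first. $\square$

With (5) substituted, these are the estimates (18)–(19) of [1]. The rank assumption on $J$ made there is not needed. For the next theorem, we cancel $\|Jd\|$ in (8) instead of $\|d\|$.

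**Theorem 2.** *Let $z$ be a stationary point of (1) at which $J$ has full column rank and*

$$\eta:=\frac{\|\mathcal A\|\,\|r\|}{\sigma_{\min}^2}<1 .$$

*Then $H$ is positive definite, and every perturbed solution satisfies*

$$\|Jd\|\lessapprox\mu:=\frac1{1-\eta}\Big(\rho+\frac{\gamma}{\sigma_{\min}}\Big). \tag{11}$$

*Consequently,*

$$\|\delta r\|\lessapprox\frac1{1-\eta}\Big((2-\eta)\rho+\frac\gamma{\sigma_{\min}}\Big),\qquad \left\|\begin{pmatrix}\delta\bar x\\ \delta y\end{pmatrix}\right\|\lessapprox\frac1{1-\eta}\Big(\frac\rho{\sigma_{\min}}+\frac\gamma{\sigma_{\min}^2}\Big). \tag{12}$$

*Proof.* For any direction $v=(s,t)$, (2) gives $2|r^T\mathcal A(s,t)|\le\eta\sigma_{\min}^2\|v\|^2\le\eta\|Jv\|^2$. By (4), $v^THv\ge(1-\eta)\|Jv\|^2$, so $H$ is positive definite. Using $\|d\|\le\|Jd\|/\sigma_{\min}$ in (8), we get

$$(1-\eta)\|Jd\|^2\le\big(\rho+\gamma/\sigma_{\min}+O(\epsilon^2)\big)\|Jd\|,$$

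which proves (11). The estimates (12) are $\|\delta r\|\lessapprox\mu+\rho$ and $\|d\|\lessapprox\mu/\sigma_{\min}$. $\square$

The estimates (12) are (25)–(26) of [1].

### 3.1 | Separate estimates for the two unknowns

Let $m\ge2$, so that both blocks of $J$ are present, and let $J$ have full column rank. The bounds in [1] are expressed using the thin QR decompositions $J_x=Q_xR_x$ and $J_y=Q_yR_y$ and the oblique projection

$$P_x=I-Q_y(Q_y^TN_xQ_y)^{-1}Q_y^TN_x,\qquad N_x=I-Q_xQ_x^T .$$

The ranges of $Q_x$ and $Q_y$ intersect only in $0$, so $N_xQ_y$ has full column rank and $P_x$ is well defined. Interchanging the subscripts defines $P_y$.

**Theorem 3.** *Under the assumptions of Theorem 2, every perturbed solution satisfies*

$$\|\delta\bar x\|\lessapprox\frac{\|Q_x^TP_x\|}{\sigma_{\min}(R_x)}\,\mu,\qquad \|\delta y\|\lessapprox\frac{\|Q_y^TP_y\|}{\sigma_{\min}(R_y)}\,\mu. \tag{13}$$

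*If $r=0$, then $\mu=\|\delta b\|+\|\delta\mathcal A(x,y)\|$.*

*Proof.* The definition of $P_x$ gives $P_xQ_x=Q_x$ and $P_xQ_y=0$. Applying $Q_x^TP_x$ to $Jd=Q_xR_x\delta\bar x+Q_yR_y\delta y$, we obtain

$$R_x\,\delta\bar x=Q_x^TP_x\,Jd .$$

Take norms and use (11). The argument for $\delta y$ is symmetric, and $r=0$ implies $\eta=\gamma=0$. $\square$

The case $r=0$ is (34)–(35) of [1]. It is remarked there that those bounds remain approximately valid for $\eta\ll1$. Theorem 3 gives a quantitative form of that remark for every $\eta<1$.

### 3.2 | Finite perturbations

The following consequence of Lemma 1 is not needed above. It shows that the $O(\epsilon^2)$ terms in Theorem 2 disappear if the Jacobian is evaluated at the midpoint.

**Proposition 1.** *Let $z$ and $\tilde z$ be any stationary points of the original and perturbed problems. Let $\hat J$ be the Jacobian of the perturbed problem at $(z+\tilde z)/2$. Assume that it has full column rank, with smallest singular value $\hat\sigma$, and that*

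$$\hat\eta:=\frac{\|\tilde{\mathcal A}\|\,\|r+\tilde r\|}{2\hat\sigma^2}<1 .$$

*Then, with $\hat\mu=(\rho+\gamma/\hat\sigma)/(1-\hat\eta)$, we have $\|d\|\le\hat\mu/\hat\sigma$ and $\|\delta r\|\le\hat\mu+\rho$.*

*Proof.* Bilinearity gives $p=\hat Jd$, so $\|d\|\le\|p\|/\hat\sigma$. By (2), $|(r+\tilde r)^Tw|\le\hat\eta\hat\sigma^2\|d\|^2\le\hat\eta\|p\|^2$. Then (6) yields $\|p\|\le\hat\mu$, and both estimates follow. $\square$

This is an a posteriori result, because $\hat\sigma$ and $\hat\eta$ depend on both solutions.

## 4 | CONCLUSIONS

The three perturbation theorems of [1] are consequences of the single inequality (6). Table 1 compares the two derivations.

**TABLE 1** Steps in the two derivations

| Result | In [1] | Here |
|---|---|---|
| Basic relation | Linearized $3\times3$ block system (Appendix A) | One scalar inequality |
| Nearby solution | Presupposed | Follows from the same inequality |
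| Theorem 1 | Block inverse and norms of its four blocks | Cancel the norm of $d$ |
| Theorem 2 | Two lemmas: matricization, QR decomposition, Neumann series | Cancel the norm of $Jd$ |
| Theorem 3 | Second block inverse, Schur complement, partitioned pseudoinverse | Multiply $Jd$ by $Q_x^TP_x$ |

One could also obtain the derivative of the solution from the implicit function theorem. For Theorem 1 alone, that route is of similar length to ours, but it rests on a deeper result and is confined to small perturbations. The present argument needs only bilinearity, the Cauchy–Schwarz inequality, and the existence of a minimum on a closed ball. It gives bounds and not a formula for the derivative, which is all that the three theorems require.
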